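\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Online Stacking with a Few Booked Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items are stored in LIFO stacks of capacity $h$, and they enter and leave at $p$ load/unload points. We ask how many {\em shifts} (restows) an online algorithm must spend to manage with about as many stacks as the best shift-free offline plan. We answer the question for deterministic algorithms that {\em book} their shifts: whenever an item is put on a stack, the algorithm fixes the point where it is taken off again. For every $k \geq 1$, the optimal competitive ratio with at most $k$ shifts per item, in the worst case over $h$, is
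$$\Theta\left((\log p/\log\log p)^{1/(k+1)}\right)$$
with constants independent of $k$ and $p$. The lower bound holds even if the algorithm only has to keep the average number of shifts per item below a fixed number smaller than $k+1$. We also find a sharp threshold for stacks of unbounded capacity. Instances with a shift-free plan on $s \geq 2$ stacks can be handled online on $s$ stacks with $s-1$ booked shifts per item. With $s-2$ booked shifts per item, no number of stacks independent of $p$ is enough.
\end{abstract}

\section{Introduction}

Containers on a ship, steel plates in a yard and trains on dead-end tracks are all stored in Last In First Out (LIFO) stacks. Two resources are spent when such a stacking area is operated. One is space, measured by the number of stacks. The other is handling, measured by the number of {\em shifts}. A shift occurs when an item is taken off a stack and stowed again before it is due to leave.

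We consider stacks with capacity $h$ and items that enter and leave at $p$ load/unload points. An {\em offline} algorithm knows all items from the start, and we let $\OPT$ denote the least number of stacks on which it can avoid shifts. An {\em online} algorithm learns about an item, including its unloading point, when the item arrives. If the online algorithm also has to avoid shifts, then it may need far more than $\OPT$ stacks. An operator who is short of space will accept some shifts instead. This paper determines how much space each shift per item buys.

The shifts in this paper are {\em booked}. When an item is put on a stack, the algorithm names the point where the item will be taken off, and the item is not touched before then. Voluntary shifts are thus allowed, but a decision cannot be revoked. For an algorithm that makes no shifts, booking is no restriction.

\subsection{Related Work}

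Our starting point is a paper by Olsen~\cite{Olsen2026}. Let $m$ be the maximum number of items present at the same time. Olsen colors all possible load/unload intervals with $\lceil p/2 \rceil$ colors and obtains a shift-free online algorithm using about $m/h + p/2$ stacks. This is close to $\OPT$ when $p$ is small compared to $m/h$. He remarks that the term $p/2$ could be replaced by the chromatic number of the instance at hand, if the coloring were tailored to that instance. We examine how close an online algorithm can get to such a guarantee. For random instances, Olsen and Gross~\cite{OlsenGross} give an online algorithm that is asymptotically optimal when $h$ is not too large.

The link between stowage and coloring of overlap graphs is due to Avriel et al.~\cite{Avriel2000}. Voluntary shifts appear in the stowage model of~\cite{Avriel1998}, see also the survey~\cite{vanTwiller}. Demange et al.~\cite{Demange2012} show that no shift-free online algorithm has a constant competitive ratio for unbounded capacity. Demange and Olsen~\cite{DemangeOlsen} obtain a ratio that is logarithmic in the ratio between the longest and the shortest interval, which gives $O(\log p)$ in our setting. Online coloring of overlap graphs with bounded clique number is also studied by Krawczyk et al.~\cite{KPW} and by Krawczyk and Walczak~\cite{KW}. Their bounds depend on the number of intervals presented, and their adversaries may pick arbitrary real endpoints. Recoloring has been studied for other graph classes, for example interval graphs~\cite{Bosek}. We are not aware of earlier work on how the competitive ratio for stacking depends on the number of shifts allowed.

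We borrow several ideas. Colors are turned into stacks as in~\cite{Olsen2026,OlsenGross}. The way we split blocks in Sec.~\ref{sec:tree} adapts the pillar method used for offline coloring by Davies and McCarty~\cite{DaviesMcCarty} and Davies~\cite{Davies}. Moving an item once per digit of a number is familiar from multi-level buckets~\cite{DenardoFox}. Our adversary builds on the classical strategy against online coloring of forests~\cite{Bean,GyarfasLehel}.

\subsection{Contribution}

Logarithms have base 2, and we assume $p \geq 16$. For an integer $k \geq 0$ we put
$$\lambda = \frac{\log p}{\log\log p} \qquad \mbox{and} \qquad \rho_k = \lambda^{1/(k+1)} \enspace .$$
Our results concern deterministic online algorithms with booked shifts, compared with the shift-free optimum $\OPT$:
\begin{itemize}
\item For every $k \geq 1$ and every $h$, we present an algorithm that shifts each item at most $k$ times and uses at most $193\rho_k \cdot \OPT$ stacks (Theorem~\ref{thm:upper}). A single shift per item thus lowers the known ratio $O(\log p)$ to $O(\sqrt{\log p/\log\log p})$. The bound also holds for $k=0$ on instances with $\OPT \leq \lambda$.
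\item For every $k \geq 0$ and all sufficiently large $h$, no algorithm with at most $k$ shifts per item has a ratio below $\rho_k/48$ (Theorem~\ref{thm:lower}). The same is true for algorithms that make at most $\beta n$ shifts in total on $n$ items, for any fixed $\beta < k+1$. So the optimal ratio is $\Theta(\rho_k)$ for all $k \geq 1$, and a constant ratio for all $h$ takes $\Theta(\log\log p)$ shifts per item.
\item There is a sharp threshold for unbounded capacity. Consider the instances with $\OPT \leq s$ for a fixed $s \geq 2$. With $k \geq s-1$ shifts per item, $s$ stacks are enough online (Theorem~\ref{thm:peel}). With $k \leq s-2$ shifts per item, the number of stacks needed is $\Theta(\rho_k)$, which is unbounded in $p$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}
The upper bounds remain valid if shifts need not be booked. The proof of the lower bound uses booking when shifts are allowed.

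Sec.~\ref{sec:prelim} defines the model. The algorithms are in Sec.~\ref{sec:alg} and the lower bound is in Sec.~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

The load/unload points are $0, 1, \ldots, p-1$. An item $y$ is identified with an interval $[a_y, d_y]$, where $a_y < d_y$ are its loading and unloading points. An instance is a finite multiset of items. The interval $[a,d]$ {\em overlaps} $[a',d']$ {\em from the left} if $a < a' < d < d'$, and two intervals {\em overlap} if one of them overlaps the other from the left. In that case each of them has an endpoint in the interior of the other. A {\em clique} is a set of pairwise overlapping intervals, and $\omega$ denotes the maximum size of a clique of items. A coloring of intervals is {\em proper} if overlapping intervals have different colors.

The points where an item is shifted cut its interval into {\em legs}. An item with $j$ shifts has $j+1$ legs, and it stays in one stack during each leg. At every point, the items whose legs end are taken off first. The items whose legs start are then put on, longest leg first. An assignment of legs to stacks is therefore {\em feasible} if no stack has two overlapping legs, and no stack has more than $h$ legs containing the same interval $[t,t+1]$. For the shift-free optimum we have
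\begin{equation}\label{eq:opt}
\OPT \geq \max\{\omega, m/h\} \enspace .
\end{equation}
If $h \geq m$, then $\OPT$ is the least number of colors in a proper coloring of the items.

\begin{definition}\label{def:problem}
Online stacking with booked shifts is the following problem, where $p$ and $h$ are known in advance:
\begin{itemize}
\item Input at point $t$: The items with loading point $t$.
\item Output at point $t$: A leg $[t,t']$ with $t < t' \leq d_y$ and a stack for this leg, for each item $y$ that is new or whose current leg ends at $t < d_y$. The output is never changed, and the assignment must be feasible.
\end{itemize}
The number of stacks used is the maximum number of stacks that are non-empty at the same time. The competitive ratio is the supremum of this number divided by $\OPT$.
\end{definition}

From now on, an online algorithm means a deterministic algorithm for this problem. Our algorithms fix all legs of an item on arrival and give each leg a color. Two known facts will be needed. The first one is the stacking rule from~\cite{Olsen2026}, applied to legs.

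\begin{lemma}\label{lem:stacks}
If the legs are properly colored online with $C$ colors, then they can be assigned to stacks online using at most $m/h + C$ stacks. If $h \geq m$, then $C$ stacks are enough.
\end{lemma}

\begin{proof}
The legs of one color do not overlap, so they can be served by a single LIFO list. We store the bottom $h$ entries of the list in one stack, the next $h$ entries in another stack, and so on. An empty stack is taken when needed and released when it becomes empty again. At any time there are at most $m/h$ full stacks and at most one partially filled stack per color. If $h \geq m$, then each list fits in one stack.
\end{proof}

The second fact is the one behind patience sorting. A {\em chain} is a sequence of intervals where each contains the next.

\begin{lemma}\label{lem:rank}
Let $Y$ be a set of items whose interiors have a real number in common and whose cliques have size at most $w$. Let the {\em rank} of $y \in Y$ be the maximum size of a clique in $Y$ in which $y$ is loaded last. The rank is in $\{1, \ldots, w\}$, it depends only on $y$ and items loaded before $y$, and items of equal rank form a chain.
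\end{lemma}

\begin{proof}
Overlapping from the left is transitive on $Y$. If $x$ overlaps $y$ from the left, then $y$ thus has a higher rank than $x$. Two items of equal rank do not overlap, and their interiors meet, so one contains the other.
\end{proof}

\section{Two Online Stacking Algorithms}\label{sec:alg}

By Lemma~\ref{lem:stacks}, the task is to cut the items into few legs that can be colored with few colors. The rest of the paper deals with three questions:
\begin{enumerate}
\item How many shifts per item are enough if we only have $\omega$ colors?
\item How many colors are enough if we only have $k$ shifts per item?
\item Can any online algorithm do better?
\end{enumerate}

\subsection{Using Only $\omega$ Colors}

For an interval $y$ in a multiset of intervals, let $\sigma(y)$ be the largest right endpoint of an interval that overlaps $y$ from the left. If there is no such interval, let $\sigma(y) = a_y$. The {\em tail} of $y$ is $[\sigma(y), d_y]$. If $\sigma(y) > a_y$, then $y$ also has a {\em head} $[a_y, \sigma(y)]$.

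\begin{lemma}\label{lem:peel}
No two tails overlap. If $n \geq 1$ heads form a clique, then the original intervals contain a clique of size $n+1$.
\end{lemma}

\begin{proof}
Assume that $\sigma(x) < \sigma(y) < d_x < d_y$. If $a_x < a_y$, then $x$ overlaps $y$ from the left and $\sigma(y) \geq d_x$, a contradiction. Hence $a_y \leq a_x \leq \sigma(x) < \sigma(y)$. So $\sigma(y) = d_z$ for some $z$ with $a_z < a_y$. Now $a_z < a_x < d_z < d_x$, which gives $\sigma(x) \geq d_z = \sigma(y)$, again a contradiction.

Next, let the heads $[a_i, \sigma_i]$ of $y_1, \ldots, y_n$ form a clique:
$$a_1 < \cdots < a_n < \sigma_1 < \cdots < \sigma_n \enspace .$$
Let $x_i$ be an interval that overlaps $y_i$ from the left and ends at $\sigma_i$. For $1 \leq i < n$ we find an interval $z_i$ that starts in $[a_i, a_{i+1})$ and ends in $(\sigma_i, \sigma_{i+1}]$. If $y_i$ ends no later than $\sigma_{i+1}$, we take $z_i = y_i$. Otherwise we take $z_i = x_{i+1}$. It cannot start before $a_i$, since it would then overlap $y_i$ from the left and end after $\sigma_i$. The intervals $x_1, z_1, \ldots, z_{n-1}, y_n$ have strictly increasing left endpoints, the last being $a_n$. They have strictly increasing right endpoints, the first being $\sigma_1 > a_n$. So they form a clique.
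\end{proof}

The algorithm in Fig.~\ref{fig:peel} gives color 1 to the tails and repeats the process on the heads. It keeps multisets $Y_1, Y_2, \ldots$ of intervals, all initially empty.

\begin{figure}[ht]
\begin{center}
\begin{minipage}{0.8\textwidth}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\textbf{Algorithm peel($a$, $d$)}: \\
\> 1:\> $c \leftarrow 1$ \\
\> 2:\> {\bf while} $d > a$ {\bf do} \\
\> 3:\>\> add $[a,d]$ to $Y_c$ and compute $t \leftarrow \sigma([a,d])$ in $Y_c$ \\
\> 4:\>\> make $[t,d]$ a leg with color $c$ \\
\> 5:\>\> $d \leftarrow t$, $c \leftarrow c+1$ \\
\> 6:\> {\bf end while}
\end{tabbing}
\end{minipage}
\end{center}
\caption{Cutting an arriving item $[a,d]$ into at most $\omega$ legs.}
\label{fig:peel}
\end{figure}

\begin{theorem}\label{thm:peel}
The algorithm in Fig.~\ref{fig:peel} shifts each item at most $\omega - 1$ times and colors the legs properly with at most $\omega$ colors. It uses at most $m/h + \omega \leq 2 \cdot \OPT$ stacks, and at most $\omega \leq \OPT$ stacks if $h \geq m$.
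\end{theorem}

\begin{proof}
The value $\sigma([a,d])$ only depends on intervals starting before $a$, so later items do not change it. At the end, $Y_1$ is the instance, $Y_{c+1}$ consists of the heads of $Y_c$, and the legs with color $c$ are the tails of $Y_c$. By Lemma~\ref{lem:peel}, the coloring is proper and $Y_{\omega+1}$ is empty. An item has at most one leg of each color. The bounds on the stacks follow from Lemma~\ref{lem:stacks} and (\ref{eq:opt}).
\end{proof}

\subsection{Using Only $k$ Shifts per Item}\label{sec:tree}

We turn to question 2. Assume for now that we know an integer $w \geq \omega$. The algorithm has positive integer parameters $B$, $g$ and $q$ such that
\begin{equation}\label{eq:param}
B \geq 2w \qquad \mbox{and} \qquad B^D \geq p \enspace , \quad \mbox{where } D = gq^k \enspace .
\end{equation}

\paragraph{Blocks.}
We build a tree of {\em blocks}. A block is an interval $[x,x')$ with integer endpoints, and its interior is $(x,x')$. The root is $[0,p)$ and has level $D$. A block of level $i \geq 1$ is partitioned into its children, which have level $i-1$. It may have just one child. A block of level $i$ will have length at most $B^i$. We will often use the following property:
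\begin{quote}
$(*)$ An endpoint of a block of level $i$ is not in the interior of any block of level at most $i$.
\end{quote}

For an item $y$, let $e_i(y)$ be the right endpoint of the block of level $i$ that contains $a_y$. These numbers are non-decreasing in $i$, with $e_0(y) = a_y + 1 \leq d_y$ and $e_D(y) = p > d_y$. Let $i(y) < D$ be the largest $i$ with $e_i(y) \leq d_y$. The {\em home} of $y$ is the block of level $i(y)$ that contains $a_y$. The parent of the home is the lowest block that contains both $a_y$ and $d_y$.

A block $V = [x,x')$ {\em sees} the item $y$ if $a_y < x < d_y < x'$. We then also say that $V$ sees the home of $y$. The parent of this home contains $a_y \notin V$ and $d_y \in V$, so it is a proper ancestor of $V$. The home itself does not contain $d_y$. Every home seen by $V$ is thus a sibling of a block on the path from the root to $V$. In particular, the homes seen by $V$ are pairwise disjoint.

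A block $V = [x,x')$ of level $i \geq 1$ is split when we reach the point $x$. All the items that it sees are known by then. We partition these items into at most $w$ chains using Lemma~\ref{lem:rank}. Whenever two consecutive items of a chain have different homes, we put a {\em mark} at the unloading point of the first of the two. Let $M$ be the number of marks, counted with multiplicity. For $j = 1, \ldots, B-1$ we cut $V$ at two points:
\begin{itemize}
\item at $x + jB^{i-1}$, if this point is less than $x'$, and
\item at mark number $\lceil jM/B \rceil$ from the left, if $M > 0$.
\end{itemize}
This gives fewer than $2B$ children. Each child has length at most $B^{i-1}$ and has at most $M/B$ of these marks in its interior.

\begin{lemma}\label{lem:sees}
Every block sees at most $5B$ homes.
\end{lemma}

\begin{proof}
The root sees nothing. Assume that the claim holds for $V$. The loading points are non-decreasing along a chain and the homes seen by $V$ are disjoint, so the items of a chain with a given home are consecutive. Each chain thus gives at most $5B$ marks, and $M/B \leq 5w$.

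Let $V'$ be a child of $V$. An item that is seen by $V'$ and loaded in $V$ has a sibling of $V'$ as its home. This accounts for fewer than $2B$ homes. Every other item seen by $V'$ is also seen by $V$. Such items form a consecutive part of each chain, and each change of home within this part has a mark in the interior of $V'$. They account for at most $w + M/B \leq 6w \leq 3B$ homes.
\end{proof}

\paragraph{Labels.}
Every block $U$ except the root gets a {\em label} from $\{1, \ldots, 7B+g\}$ when we reach its left endpoint, with parents handled before children. The label must differ from the labels of
\begin{enumerate}
\item[(a)] the earlier siblings of $U$,
\item[(b)] the proper ancestors of $U$, except the root, that are fewer than $g$ levels above $U$, and
\item[(c)] the homes seen by the parent of $U$.
\end{enumerate}
By Lemma~\ref{lem:sees}, fewer than $2B + g + 5B$ labels are forbidden, so a label is available.

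\paragraph{Legs.}
An item is cut as shown in Fig.~\ref{fig:route}. The $k$ {\em early} legs carry it to the end of a block fewer than $g$ levels below its home, and the {\em final} leg takes it to its unloading point. For $k=0$ the final leg is the whole item. All items with home $[x,x')$ have $x' - 1/2$ in their interior. The rank in line 7 is the rank from Lemma~\ref{lem:rank} among the items with the same home.

\begin{figure}[ht]
\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\textbf{Algorithm route($y$)}: \\
\> 1:\> $i_0 \leftarrow 0$, $t_0 \leftarrow a_y$ \\
\> 2:\> {\bf for} $j = 1, \ldots, k$ {\bf do} \\
\> 3:\>\> $i_j \leftarrow i(y)$ rounded down to a multiple of $gq^{k-j}$ \\
\> 4:\>\> $t_j \leftarrow e_{i_j}(y)$ \\
\> 5:\>\> give $[t_{j-1}, t_j]$ the color $(\mbox{early},\, j,\, (i_j - i_{j-1})/(gq^{k-j}))$ \\
\> 6:\> {\bf end for} \\
\> 7:\> give $[t_k, d_y]$ the color (final, label of the home of $y$, rank of $y$)
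\end{tabbing}
\end{minipage}
\end{center}
\caption{Cutting an item into at most $k+1$ legs. Legs of length zero are dropped. If $g=1$ and $k \geq 1$, then the rank is left out in line 7.}
\label{fig:route}
\end{figure}

\begin{lemma}\label{lem:route}
The algorithm in Fig.~\ref{fig:route} colors the legs properly with at most $kq + w(7B+g)$ colors. If $g=1$ and $k \geq 1$, then it uses at most $kq + 7B + 1$ colors.
\end{lemma}

\begin{proof}
The last entry of an early color is in $\{0, \ldots, q-1\}$, also for $j=1$ since $i(y) < gq^k$. This gives the number of colors. To show that the coloring is proper, we consider legs of two items $y$ and $y'$ and use primes for the values belonging to $y'$.

{\em Early legs with the same color.} The $j$th early leg of $y$ lies in the closure of a block of level $i_j$ and ends at the right endpoint of that block. If $i_j = i'_j$, then the two legs share their right endpoint or have disjoint interiors, so they do not overlap. Assume that $i_j < i'_j$. The colors are equal, so $i_{j-1} < i'_{j-1}$. This implies $j \geq 2$ and
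$$i_j < i_{j-1} + gq^{k-j+1} \leq i'_{j-1} \enspace .$$
Both $t'_{j-1}$ and $t'_j$ are therefore endpoints of blocks of level above $i_j$. By $(*)$, neither is in the interior of the leg of $y$, so the legs do not overlap.

{\em Final legs with the same color and the same home.} If $g = 1$ and $k \geq 1$, then both legs start at the right endpoint of the home. Otherwise $y$ and $y'$ have the same rank, so we may assume that $a_y \leq a_{y'}$ and $d_{y'} \leq d_y$. As $i_k = i'_k$, we get $t_k \leq t'_k$. In both cases one leg contains the other.

{\em Final legs with different homes $U$ and $U'$.} We assume that the legs overlap and show that the labels differ. Let $V$ and $V'$ be the parents of $U$ and $U'$. They contain the respective legs, so they intersect. If $V = V'$, then rule (a) applies. Otherwise we may assume that $V'$ is a proper descendant of $V$. Since the legs overlap, $d_y$ or $t_k$ is in the interior of $V'$.

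Suppose that $d_y$ is in the interior of $V'$. Then $V'$ lies in the child of $V$ that contains $d_y$, and this child is to the right of $U$. So $V'$ sees $y$, and rule (c) gives $U'$ a label different from that of $U$.

Suppose that $t_k$ is in the interior of $V'$. The point $t_k$ is in the closure of $U$, and the level of $V'$ is at most that of $U$. By $(*)$, $t_k$ is in the interior of $U$. Hence $V'$ is $U$ or a descendant of $U$, and $U$ is a proper ancestor of $U'$. If $k \geq 1$, then $t_k$ is an endpoint of a block of level $i_k$, so the level of $V'$ exceeds $i_k$ by $(*)$. The level of $U'$ is then at least $i_k > i(y) - g$. If $k = 0$, then the level of $U'$ exceeds $i(y) - g$ because $i(y) < D = g$. In both cases rule (b) applies.
\end{proof}

It remains to choose the parameters and to remove the assumption that $w$ is known.

\begin{theorem}\label{thm:upper}
For every $k \geq 1$ and every $h$, there is an online algorithm with at most $k$ booked shifts per item that uses at most
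$$m/h + 192 \rho_k \omega \leq 193 \rho_k \cdot \OPT$$
stacks. The same holds for $k=0$ on instances with $\omega \leq \lambda$.
\end{theorem}

\begin{proof}
Let $r = \lceil 2\rho_k \rceil$, so that $2 \leq r \leq 3\rho_k$, and let $\mu = \log\log p$. We have $\log \mu \leq 1 + \mu/2$, and hence
$$\log r \geq \frac{1 + \log \lambda}{k+1} = \frac{1 + \mu - \log \mu}{k+1} \geq \frac{\mu}{2(k+1)} \enspace .$$
Together with $r^{k+1} \geq 2^{k+1}\lambda \geq 2(k+1)\lambda$, this gives $r^{k+1} \log r \geq \log p$. So $B^D \geq p$ holds whenever $B \geq r$ and $D \geq r^{k+1}$.

We claim that $16wr$ colors are enough if $w \geq \omega$ is known, provided that $k \geq 1$ or $w \leq r$. There are three cases:
\begin{itemize}
\item If $w \leq k+1$, then we use Theorem~\ref{thm:peel}.
\item If $k+1 < w \leq r$, then we use Lemma~\ref{lem:route} with $B = 2r$ and $g = q = r$. The number of colors is at most $kr + 15wr \leq 16wr$.
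\item If $w > \max\{k+1, r\}$ and $k \geq 1$, then we use Lemma~\ref{lem:route} with $B = 2w$, $g = 1$ and $q = \lceil r^{1+1/k} \rceil$. The inequality of arithmetic and geometric means gives $kr^{1/k} \leq r + k - 1$. So $kq \leq r(r+k-1) + k \leq 3wr$, and the number of colors is at most $3wr + 14w + 1 \leq 16wr$.
\end{itemize}

If no bound $w$ is known, then we keep one copy of this algorithm for each $w = 1, 2, 4, \ldots$, and each copy has its own colors. An arriving item is handed to the copy with the smallest $w$ that is at least the maximum clique size among the items presented so far, including the new one. Each copy receives an instance for which its $w$ is valid. The copies that receive items have $w < 2\omega$, so their values of $w$ sum to less than $4\omega$. For $k=0$, the assumption $\omega \leq \lambda$ ensures $w \leq r$. The total number of colors is at most $64\omega r \leq 192\rho_k\omega$. Lemma~\ref{lem:stacks} and (\ref{eq:opt}) complete the proof.
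\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We answer question 3 with an adversary that presents {\em batches}, at most one per point. A batch is a non-empty set of items with the same interval. The strategies below work for any batch sizes, and we choose the sizes afterwards. The move of the adversary at a point $t$ depends only on the legs booked before $t$. The only property of the algorithm that we use is that overlapping legs get different stacks.

A stack is {\em busy} at $t$ if it has a leg with $t$ in its interior. The idea is to make many stacks busy with short items and then present a long item. The algorithm must either use one more stack or book a shift for the long item very soon. In the second case the item has lost a shift without making progress on a coarser time scale. We then use it in a game on that scale, against an algorithm with one shift less.

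For integers $\ell, j \geq 0$, let $N(\ell,j) = 2$ if $\ell = 0$ or $j = 0$. Otherwise let
\begin{equation}\label{eq:N}
N(\ell,j) = (j+1) \cdot N(\ell-1,j) \cdot N(\ell,j-1) \enspace .
\end{equation}

\begin{lemma}\label{lem:adversary}
For all $\ell, j \geq 0$ there is a strategy $S(\ell,j)$ on $N(\ell,j)$ consecutive points that always achieves one of two outcomes:
\begin{enumerate}
\item Every item of its last batch gets more than $\ell$ legs.
\item It {\em stops} at one of its points $t$, later than all its loading points, and legs of its own items make at least $j$ stacks busy at $t$.
\end{enumerate}
At every stage, the intervals presented so far have a proper coloring with $\ell+1$ colors. In outcome 2, the coloring can be chosen such that some color is missing from the intervals that have $t$ in their interior.
\end{lemma}

\begin{proof}
If $j = 0$, then we stop at the first point. If $\ell = 0 < j$, then we present one batch from the first point to the second, which gives outcome 1. Now let $\ell, j \geq 1$ and use induction on $\ell + j$.

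We divide the points into $N(\ell-1,j)$ consecutive {\em periods}. Each period consists of $j+1$ consecutive {\em slots} of $N(\ell,j-1)$ points. We simulate $S(\ell-1,j)$ in a {\em coarse game} whose points are the periods. Each batch of the coarse game is represented by a real batch. A leg of an item in such a batch that starts in period $x$ and ends in period $x' > x$ is reported to the coarse game as the leg $[x,x']$, with the same stack. A leg within one period is not reported. If two reported legs overlap, then so do the real legs, so the reported moves are legal. All coarse legs that start before $x$ are known when period $x$ begins.

{\em The strategy.} At the start of period $x$ we ask the coarse strategy for its move. If it presents nothing, then neither do we in this period. If it stops, then we stop at the first point of the period. A stack that is busy at $x$ in the coarse game has a real leg from an earlier period to a later period, so this is outcome 2.

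Suppose that the coarse strategy asks for a batch $[x,z]$. Let $d$ be the first point of period $z$. We maintain a set $A$ of stacks, initially empty, each of which has a leg from an earlier slot of period $x$ to a later period. We treat the slots of period $x$ in order as follows:
\begin{enumerate}
\item[(i)] Play $S(\ell,j-1)$ in the slot. If it does not stop, then it achieves outcome 1. We present nothing more and have outcome 1 too. Otherwise it stops at a point $t$. Let $F$ be a set of exactly $j-1$ stacks made busy at $t$ by its items.
\item[(ii)] If $|A \cup F| \geq j$, then stop at $t$. All stacks in $A \cup F$ are busy at $t$, so this is outcome 2.
\item[(iii)] Otherwise $A \subseteq F$. Present the {\em main} batch $[t,d]$.
\item[(iv)] If some item of this batch gets a first leg that ends after period $x$, then add the stack of this leg to $A$ and go to the next slot. If not, then let this batch represent the coarse batch $[x,z]$, and present nothing more in period $x$.
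\end{enumerate}
A first leg that starts at $t$ and ends after period $x$ overlaps a leg in every stack of $F$, since those legs have $t$ in their interior and end within the slot. The stack added in (iv) is thus outside $F$, and hence new to $A$. If we reach slot $j+1$, then $|A| = j$ and we finish in (i) or (ii). So we never run out of slots.

The remaining possibility is that the coarse game is played to the end with outcome 1. The batch that represents its last batch is then our last batch. Each of its items has more than $\ell-1$ reported legs. By (iv), it also has a first leg that is not reported. This is outcome 1.

{\em The coloring.} By induction, the intervals asked for in the coarse game have a proper coloring with the colors $1, \ldots, \ell$. Every main batch presented for $[x,z]$ gets the color of $[x,z]$. Main batches from the same period have the same unloading point and do not overlap. Consider main batches presented for $[x,z]$ and $[x',z']$ with $x < x'$. Their unloading points are the first points of the periods $z$ and $z'$. If they overlap, then $x < x' < z < z'$, and their colors differ.

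The items presented in (i) lie within their slot, so items from different slots do not overlap. The unloading point of a main batch is the first point of a slot, so it is not in the interior of any such item. An item from (i) can therefore only overlap the main batch of its own slot, and only if it has the stopping point $t$ of that slot in its interior. By induction, the items from (i) in a slot have a proper coloring with the colors $1, \ldots, \ell+1$. If the slot has a main batch, then we permute the colors so that the color of this batch is missing at $t$. The combined coloring is proper at every stage.

If we stop in (ii), then the current slot has no main batch, and we let $\ell+1$ be its missing color. If we stop at the first point of a period, then only main batches have that point in their interior. Main batches never have color $\ell+1$, so this color is missing at our stopping point in both cases.
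\end{proof}

\begin{theorem}\label{thm:lower}
Let $k \geq 0$ and $0 \leq \beta < k+1$, and let $h$ be sufficiently large in terms of $p$, $k$ and $\beta$. Consider a deterministic online algorithm with booked shifts that makes at most $\beta n$ shifts on every instance with $n$ items and $\OPT \leq k+2$. On some instance with $\OPT \leq k+2$, it uses at least
$$(k+1) \left\lfloor \rho_k/12 \right\rfloor$$
stacks. Its competitive ratio is at least $\rho_k/48$. In particular, this applies to algorithms with at most $k$ booked shifts per item.
\end{theorem}

\begin{proof}
An instance with one item shows that the ratio is at least 1, so we may assume $\rho_k \geq 12$. Put $\ell = k+1$, $u = \lfloor \rho_k/12 \rfloor$ and $c = \ell u$.

We first check that $S(\ell,c)$ fits on $p$ points. By (\ref{eq:N}) and Pascal's rule, induction gives
$$(c+1) N(i,j) \leq (2c+2)^{\binom{i+j}{i}} \qquad \mbox{for } i \geq 0 \mbox{ and } 0 \leq j \leq c \enspace .$$
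We have $\binom{\ell+c}{\ell} \leq (e(u+1))^\ell \leq (6u)^\ell$. Since $u \leq \log p$ and $\log\log p \geq 2$, we also have
$$\log(2c+2) \leq 2 + \log \ell + \log u \leq (\ell+1)\log\log p \leq 2^\ell \log\log p \enspace .$$
Hence $\log N(\ell,c) \leq (12u)^\ell \log\log p \leq \lambda \log\log p = \log p$.

Choose an integer $K \geq 2$ with $(k+1)(1 - 1/K) > \beta$. We play $S(\ell,c)$ and put $K^i$ items in the $i$th batch presented. There are at most $p$ batches, so the number $n$ of items is at most $K^{p+1}$. For $h \geq K^{p+1}$, the coloring from Lemma~\ref{lem:adversary} shows that $\OPT \leq \ell + 1 = k+2$.

The last batch has more than $(1 - 1/K)n$ items. In outcome 1 each of them is shifted at least $k+1$ times, which gives more than $\beta n$ shifts. So outcome 2 occurs, and the algorithm uses at least $c$ stacks. Finally, $c/(k+2) \geq u/2 \geq \rho_k/48$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} place the optimal ratio, in the worst case over $h$, between $\rho_k/48$ and $193\rho_k$ for every $k \geq 1$. The ratio is bounded by a constant exactly when $k = \Omega(\log \lambda)$, that is, when $k = \Omega(\log\log p)$.

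The threshold follows as well. Fix $s \geq 2$, let the capacity be unbounded, and consider the instances with $\OPT \leq s$. Theorem~\ref{thm:peel} handles them on $s$ stacks with $s-1$ shifts per item. For $k \leq s-2$, they include the instances of Theorem~\ref{thm:lower}, so $\Omega(\rho_k)$ stacks are needed. Theorem~\ref{thm:upper} shows that $193 s\rho_k$ stacks are enough once $\lambda \geq s$.

\section{Conclusion}

We have determined, up to an absolute constant factor, the best competitive ratio that a deterministic online stacking algorithm can guarantee for all capacities with $k \geq 1$ booked shifts per item. We have also shown that $s-1$ booked shifts per item is the exact price of matching $s$ shift-free offline stacks of unbounded capacity for all $p$. No fixed number of extra stacks lowers this price, and neither does counting the shifts on average.

Some cases remain open. For $k=0$ and instances with $\omega > \lambda$, there is still a gap of a factor $\log\log p$ between our lower bound and the ratio $O(\log p)$. Our lower bound needs a large capacity, and we do not know how the ratio depends on $h$ when $k \geq 1$. It would also be interesting to know whether randomization, or the right to shift an item earlier than booked, leads to a better trade-off.

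\end{document}
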